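# STRONG SOLUTIONS FOR REFLECTING DIFFUSIONS IN A BROWNIAN SHEET ENVIRONMENT: THE CRITICAL DIMENSION IS TWO

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Brownian motion with normal reflection in a cube and drift $-\frac12\nabla W$, where $W$ is a Brownian sheet and the cube does not touch the coordinate hyperplanes. We ask whether the environment and the driving noise determine the path. For almost every environment, we prove that there is a pathwise unique strong solution in dimensions one and two, and that there is no strong solution in any higher dimension. Consequently, particles driven by a fixed noise through smooth, uniformly convergent estimates of $W$ converge in probability if and only if the dimension is at most two.

**Keywords and phrases:** Reflecting diffusion, random environment, Brownian sheet, strong solution, pathwise uniqueness, particle filter.

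**AMS subject classification (2020):** Primary, 60H10; Secondary, 60K37, 60G35.

## 1 Introduction

This article concerns the signal in the filtering model of Kouritzin, Sun and Xiong (2004). A dinghy on a lake is pushed by a noise $B$ and by the slope of a random surface $W$. Let $D=(0,1)^d$. With unit diffusion matrix, the position of the dinghy formally satisfies

$$dX_t=-\tfrac12\nabla W(X_t)dt+dB_t+\chi_{\partial D}(X_t)U(X_t)d\xi_t,\tag{1.1}$$

where $U$ is the inward normal and $\xi$ is the boundary local time. Those authors name the Brownian sheet as the most natural environment. We take

$$W(x)=\mathbb W(1+x_1,\dots,1+x_d),\qquad x\in\overline D,\tag{1.2}$$

with $\mathbb W$ a standard Brownian sheet independent of $B$. The shift keeps the lake away from the hyperplanes on which $\mathbb W$ vanishes.

Since $\nabla W$ is only a distribution, Kouritzin, Long and Sun (2003) and Kouritzin, Sun and Xiong (2004) define the law of the signal through a Dirichlet form. The second paper estimates $W$ by smooth functions $\Theta_n$ and solves (1.1) with $\Theta_n$ in place of $W$, using one Brownian motion for all $n$. Only convergence in law is needed there. It is natural to ask whether the paths themselves settle down as the estimate improves. Equivalently, do $W$ and $B$ determine the path of the dinghy?

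In one dimension, (1.1) is a reflecting version of the diffusion of Brox (1986). On the line, Bass and Chen (2001) proved strong well-posedness for potentials with Hölder exponent above $1/2$, and Hu, Lê and Mytnik (2017) reached the Brownian potential. In higher dimensions the theory of distributional drifts gives weak solutions [cf. Flandoli, Issoglio and Russo (2017), Cannizzaro and Chouk (2018)]. Pathwise uniqueness can fail: Hess-Childs and Rowan (2026) constructed time-dependent, divergence-free planar counterexamples of arbitrarily small negative regularity. See also Luo and Zhao (2026) for critical drifts. Positive results of Yamada–Watanabe type rely on diagonal or similar structure [cf. Graczyk and Małecki (2013)], which (1.2) lacks.

We show that the answer for (1.2) is yes when $d\le2$ and no when $d\ge3$. Hölder regularity does not explain this. A sum of $d$ independent Brownian potentials, one in each coordinate, is just as rough as (1.2), and its equation splits into $d$ one-dimensional equations. We know of no earlier pathwise uniqueness theorem for a planar potential this rough whose coordinates do not decouple.

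The proof draws on the change of variables of Zvonkin (1974), the smoothing argument of Yamada and Watanabe (1971), and the study of two-point motions as in Le Jan and Raimond (2002). Disproving strong solvability by resampling a small part of the noise goes back to Tsirelson (1997). The new ingredient is a function of the gap between two solutions whose effective drift is $(d-2)/2$.

Section 2 defines solutions and states the main theorem. Section 3 treats the approximate particles. Section 4 explains the threshold by a formal computation. The Appendix contains the proof of the main theorem.

## 2 Strong solutions

We fix an outcome $W$ of the environment and extend it to $\mathbb R^d$ by reflection in the faces of $D$. Let $L=\frac12e^W\operatorname{div}(e^{-W}\nabla\,\cdot\,)$ be the generator of the form $\frac12\int_D\nabla u\cdot\nabla v\,e^{-W}dx$ with domain $H^{1,2}(D)$. Put $\mathcal D=(1-L)^{-1}C(\overline D)$. By reflection and Schauder estimates, $\mathcal D\subset C^1(\overline D)$.

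A *solution* of (1.1) is a continuous adapted $\overline D$-valued process $X$, together with an $(\mathcal F_t)$-Brownian motion $B$, such that

$$u(X_t)=u(X_0)+\int_0^tLu(X_s)ds+\int_0^t\nabla u(X_s)\cdot dB_s,\qquad\forall u\in\mathcal D.\tag{2.1}$$

For smooth $W$ this is the usual notion. The solution is *strong* if $X$ is adapted to the completed filtration of $B$.

By (2.1), every solution is strong Markov for $(\mathcal F_t)$ with generator $L$, so it has the law of the Dirichlet form diffusion. The space $\mathcal D$ is dense in $C(\overline D)$ and stable under smooth compositions, so it contains cutoff functions. Hence (2.1) also applies to local $C^1$ weak solutions of $Lu=f$, with $f$ continuous, that are even across the faces.

We use two standard facts. Here $Q$ is an open cube of side $2\delta$, $\frac34Q$ and similar symbols denote concentric cubes, and $[\,\cdot\,]_{1/4}$ is the Hölder seminorm on $Q$.

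**(F1)** [Aronson (1967), Saloff-Coste (1992).] The transition density is positive and at most $Ct^{-d/2}e^{-c|x-y|^2/t}$ for $t\le1$. Also $P(\sup_{s\le t}|X_s-X_0|\ge\rho)\le Ce^{-c\rho^2/t}$. The exit time from a small cube $Q$ has exponential tails on the scale $\delta^2$. If $Q\subset D$, the process killed outside $\frac34Q$ has density at least $c\delta^{-d}$ at time $\delta^2$ between points of $\frac12\overline Q$. The constants depend only on $d$ and $\|W\|_\infty$.

**(F2)** [Gilbarg and Trudinger (2001), Theorems 8.16 and 8.32.] If $v\in H_0^{1,2}(Q)$ and $\operatorname{div}(e^{-W}\nabla v)=\operatorname{div}f+f_0$, then

$$\|v\|_\infty\le C(\delta\|f\|_\infty+\delta^2\|f_0\|_\infty),\qquad \sup_{\frac78Q}|\nabla v|\le C(\|f\|_\infty+\delta^{1/4}[f]_{1/4}+\delta\|f_0\|_\infty).$$

**Theorem 1.** *For almost every environment (1.2), the following hold for all $x\in\overline D$.*

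*(a) If $d\le2$, two solutions started at $x$, with the same filtration and the same Brownian motion, coincide.*

*(b) If $d\ge3$, there is no strong solution started at $x$ on any interval $[0,t_0]$ with $t_0>0$.*

The proof is given in the Appendix.

**Remark 1.** The proof of (a) includes the reflection at faces and corners. It uses that the local variance of $W$ is bounded below up to the boundary. We do not treat a planar lake whose shore lies on the axes of the sheet.

## 3 Approximate particles

Let $\Theta_n\in C^\infty(\overline D)$ and fix a Brownian motion $B$. Since $D$ is convex, the equation

$$dX_t^n=-\tfrac12\nabla\Theta_n(X^n_t)dt+dB_t+\chi_{\partial D}(X_t^n)U(X_t^n)d\xi^n_t,\qquad X_0^n=x,\tag{3.1}$$

has a unique strong solution [cf. Tanaka (1979)].

**Theorem 2.** *For almost every environment (1.2), every $x\in\overline D$ and every smooth sequence with $\|\Theta_n-W\|_\infty\to0$, the following hold.*

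*(a) If $d\le2$, then $X^n$ converges in probability, uniformly on bounded time intervals, to the unique strong solution of (1.1).*

*(b) If $d\ge3$, solutions of (1.1) exist. For every $t_0>0$, pathwise uniqueness fails on $[0,t_0]$, and no subsequence of $\{X^n\}$ converges in probability in $C([0,t_0];\overline D)$.*

**Proof.** The bounds (F1) hold uniformly for the processes $X^n$, so these are tight. Let $L_n$ be their generators. For $f\in C(\overline D)$, put $u_n=(1-L_n)^{-1}f$ and $u=(1-L)^{-1}f$. The energy estimate gives $u_n\to u$ in $H^{1,2}(D)$. The convergence is also uniform, by the De Giorgi–Nash estimate.

For $0<s<t$, the densities of $X^n$ are bounded on $[s,t]$, uniformly in $n$. Itô's formula for $u_n(X^n)$ therefore gives

$$u(X_t^n)-u(X_s^n)-\int_s^tLu(X^n_v)dv-\int_s^t\nabla u(X^n_v)\cdot dB_v\to0$$

in probability. Since $\nabla u$ is continuous, the stochastic integrals pass to the limit in law [cf. Kurtz and Protter (1991)]. Letting $s\to0$, we see that every limit in law of $(X^n,X^m,B)$, as $n,m\to\infty$, consists of two solutions with a common Brownian motion in their joint filtration. In particular, solutions exist.

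Now we argue as in Gyöngy and Krylov (1996). If pathwise uniqueness holds on $[0,t_0]$, all these limits lie on the diagonal, so $\{X^n\}$ is Cauchy in probability. A limit in probability of any subsequence is adapted to $B$ and satisfies (2.1), so it is a strong solution. Both assertions follow from Theorem 1. ∎

**Remark 2.** Estimates $\Theta_n$ that are independent of $B$ are covered by conditioning. Thus, for $d\le2$, a weighted particle filter with fixed particle noises and a continuous sensor converges in probability as the environment is learned. For $d\ge3$, even an observer who knows $W$ and $B$ exactly is left with a nontrivial filtering problem.

## 4 A formal computation

This section is only a guide to the Appendix. Let $Z$ be the gap between two solutions with the same noise. The sheet is locally a sum of one-dimensional Brownian potentials, plus a mixed part whose increments across a square of side $r$ have size $r$. After removing the drift and normalizing, one expects

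$$d\langle Z_i\rangle\approx(|Z_i|+|Z|^2)\,dt,$$

up to logarithmic factors in the second term. The first term alone would make each coordinate of $Z$ stick at zero. The second term lets a nonzero coordinate restart the others.

Write $|z|_1=\sum_i|z_i|$ and consider

$$S(z)\approx\sum_{i=1}^d|z_i|\log\frac{|z_i|}{|z|_1^2}.$$

Its slope in $z_i$ essentially vanishes at $|z_i|=|z|_1^2$, where the restart takes place. Away from that thin layer,

$$\frac12\sum_i|z_i|\,\partial_i^2S=\frac12\sum_i\Big(1-\frac{2|z_i|}{|z|_1}\Big)=\frac{d-2}2.$$

So the gap should open at once when $d\ge3$. In the plane the drift vanishes, and all errors must be controlled on a logarithmic scale.

## Appendix: Proof of Theorem 1

Constants $c,C$ may depend on $d$ and $W$. We write $y^{(i,t)}$ for the point $y$ with its $i$th coordinate replaced by $t$. We put $a_i(y)=\prod_{j\ne i}(1+y_j)$, the variance rate of $W$ in direction $i$.

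### A.1 Estimates for the environment

A *box* of level $k$ is a cube $Q=o+(-\delta,\delta)^d$ with $\delta=2^{-k}$ and $o\in\overline D\cap\delta\mathbb Z^d$. For such a box, define

$$\beta_i(t)=W(o^{(i,t)}),\qquad g_i(y)=W(y)-\beta_i(y_i)-W(y^{(i,o_i)})+W(o),$$

$$G=1+\delta^{-3/4}\max_i[g_i]_{1/4},\qquad q_h(t)=(\beta_i(t+h)-\beta_i(t))^2-a_i(o)|h|.$$

For $d\ge3$ and $Q\subset D$, define also

$$\mathcal N=\min_i\ \min_{w\perp e_i,\,|w|=1}\ \sup_\phi\ \delta\Big|\int W\,\partial_i\partial_w\phi_Q\,dy\Big|,\qquad\phi_Q=\delta^{-d}\phi\Big(\frac{\cdot-o}\delta\Big).$$

Here $\phi$ ranges over smooth functions supported in $(-\frac14,\frac14)^d$ with $\|\phi\|_{C^3}\le1$. Call such a box *bad* if $G>k^{0.01}$ or $\mathcal N<k^{-0.01}$, and *good* otherwise. Let $\Gamma_n$ be the sum of $k^7\chi_Q$ over the bad boxes of levels $k\ge n$.

**Lemma 1.** *Almost surely, the following hold for all boxes.*

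*(i) $G\le C\sqrt k$, and $|W(y)-W(y')|^2\le Ck(|y-y'|+\delta^4)$ for all $y,y'$.*

*(ii) If $|h|\le\delta$ and $s,t$ are within $\delta$ of $o_i$, then $|\int_s^tq_h|\le Ck\delta^{1/2}(|h|+\delta^4)^{3/2}$.*

*(iii) For each $N\ge1$ we have $W=W^N+\sum_iV_i^N$, with $|\nabla W^N|\le C2^N$ and $|V_i^N|\le C2^{-N/3}$. Moreover, $V_i^N$ changes by at most $C\delta k^{3/2}$ when the coordinates other than the $i$th change by at most $2\delta$.*

*(iv) If $d\ge3$, then $\|\Gamma_n\|_{L^d(D)}\to0$.*

**Proof.** (i) The second bound follows from Lévy's modulus of continuity. The white noise representation of the sheet gives $E|g_i(y)-g_i(y')|^2\le C\delta|y-y'|$ on $Q$. By the Kolmogorov and Fernique theorems, $P(G>t)\le Ce^{-ct^2}$ uniformly in $Q$. Now apply the Borel–Cantelli lemma.

(ii) Points within $|h|$ of a face contribute at most $Ck|h|(|h|+\delta^4)$. The rest is a centered element of the second Wiener chaos with variance at most $C|h|^3\delta$. It has exponential tails on the scale of its standard deviation. Apply the Borel–Cantelli lemma to all boxes and all $h,s,t$ in a grid of mesh $\delta^{20}$, and interpolate using Lévy's modulus.

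(iii) Let $A_n^j$ be smooth mollification at scale $2^{-n}$ in the $j$th variable. Put

$$W^N=\prod_jA_N^jW,\qquad w_{i,n}=\prod_{j<i}A_{n+1}^j\,(A_{n+1}^i-A_n^i)\prod_{j>i}A_n^jW,\qquad V_i^N=\sum_{n\ge N}w_{i,n}.$$

The sum telescopes, and $|w_{i,n}|\le C\sqrt n\,2^{-n/2}$.

By the bound on $G$, a rectangular increment of $W$ in two coordinates, with small sides $h_1\le h_2$, is at most $Ch_1^{1/4}h_2^{3/4}\log^{1/2}(1/h_2)$. Let $j\ne i$. For $n<k$, the kernel of $\partial_jw_{i,n}$ has mean zero in both variables $i$ and $j$, so $|\partial_jw_{i,n}|\le C\sqrt n$. For $n\ge k$, a displacement of at most $2\delta$ in direction $j$ changes $w_{i,n}$ by at most $C\sqrt k\,\delta^{3/4}2^{-n/4}$. Summing over $n$ proves (iii).

(iv) Fix $i$, $w$ and an integer $m$. Take $m$ nonnegative product test functions whose $i$th factors are supported in disjoint intervals. The variables $\delta\int W\partial_i\partial_w\phi_Q$ are independent Gaussians, because they use disjoint slabs of white noise.

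Their variances are at least $c_m>0$. Indeed, choose $j$ with $|w_j|\ge d^{-1/2}$, and restrict the white noise to the set where all coordinates other than $i,j$ are below $1$. There the kernel is $\delta w_j$ times a translate of the $(i,j)$-marginal of $\phi_Q$, and its $L^2$ norm is of order one.

Put $\lambda=k^{0.01}$. For fixed $w$, the supremum in $\mathcal N$ is thus below $2/\lambda$ with probability at most $C_m\lambda^{-m}$. We may replace $W$ by $g_i$ in the integral, so this supremum is $CG$-Lipschitz in $w$. A net of mesh $c\lambda^{-2}$ gives

$$P(Q\text{ is bad})\le Ce^{-c\lambda^2}+C_m\lambda^{2d-m}.$$

Taking $m$ large gives $E\|\Gamma_1\|_{L^d}<\infty$. Dominated convergence finishes the proof. ∎

From now on, $W$ is fixed and satisfies Lemma 1.

### A.2 Two solutions in one box

Let $X,X'$ be solutions driven by the same Brownian motion, and put $Z=X'-X$. We start at a stopping time, relabelled $0$, and condition on the past. Suppose that $r=|Z_0|>0$ is small, and put $\ell=\log(1/r)$. An event is *negligible* if its probability is $O(r^m)$ for every $m$.

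Choose a dyadic $\delta\in[16r,r^{0.9}]$ and a box $Q$ with $X_0\in\frac12\overline Q$. Then $\ell\le k\le C\ell$. Subtract a constant from $W$ so that $W(o)=0$. Then $|W|\le r^{0.4}$ on $Q$.

Define

$$u_i(y)=\int_{o_i}^{y_i}e^{\beta_i(t)}dt+v_i(y),$$

where $v_i\in H_0^{1,2}(Q)$ is chosen so that $Lu_i=0$ in $Q$. This means

$$\operatorname{div}(e^{-W}\nabla v_i)=\partial_if_i,\qquad f_i(y)=e^{-W(y^{(i,o_i)})}(1-e^{-g_i(y)}).\tag{A.1}$$

By (F2), $|\nabla v_i|\le CG\delta$ on $\frac78Q$. In particular, $\partial_iu_i>0$ there.

If $o_i\in\{0,1\}$, then $u_i$ is odd across the corresponding face and the other $u_j$ are even. Applying (2.1) to even convex approximations of $|u_i|$ gives Tanaka's formula: $u_i(X)$ is a stochastic integral plus an inward push acting on that face. Hence $M_i=u_i(X')-u_i(X)$ satisfies

$$M_i=M_i(0)+\widehat M_i+K_i,\qquad M_i\,dK_i\le0.\tag{A.2}$$

The finite variation process $K$ moves only when $X$ or $X'$ is on $\partial D$. With $b_i=\beta_i(X_i')-\beta_i(X_i)$, we have

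$$d\widehat M_i=(1+O(r^{0.4}))\,b_i\,dB_i+O(G\delta)\cdot dB,\tag{A.3}$$

$$M_i=(1+O(r^{0.4}))Z_i+v_i(X')-v_i(X),\qquad |v_i(X')-v_i(X)|\le CGr\delta.\tag{A.4}$$

These formulas hold while $X\in\frac34Q$ and $|Z|\le2r$.

Let $\tau_0$ be the first time at which $X$ leaves $\frac34Q$, or $|\widehat M|=r^{5/4}$, or $t=\ell^2\delta^2$. Put $\tau=\tau_0\wedge\delta^2$. By (A.2),

$$|M_i(t)|\le|M_i(s)|+2r^{5/4},\qquad s\le t\le\tau_0.\tag{A.5}$$

So $|Z|$ cannot reach $2r$ before $\tau_0$. If $Q\subset D$, then $K=0$ and $|Z_t-Z_0|\le Cr^{5/4}$.

Lemma 1(i) gives the crude bound

$$d\langle M_i\rangle\le C\ell(|M_i|+\ell\delta^2)dt.\tag{A.6}$$

By the exponential martingale inequality and (F1), $\tau_0$ is the exit time of $X$ outside a negligible event. Also $c\delta^2\le E\tau\le E\tau_0\le C\delta^2$.

The next lemma replaces $b_i^2$ by its spatial average.

**Lemma 2.** *Let $\eta\ge G^2\delta^2$ and $p_j(m)=|m_j|+\eta$. Let $\sigma\le\tau$ be a stopping time up to which $|Z_i|\le\delta\ell^{-32}$. Let $\omega$ be a function on a set containing $M$ up to time $\sigma$. Suppose that $|\omega|\le C/p_i$, and that*

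$$|\omega(m')-\omega(m)|\le C\ell^{-5}/p_i(m)\quad\text{whenever }|m_j'-m_j|\le\ell^{-5}p_j(m)\text{ for all }j.$$

*Then*

$$\Big|E\int_0^\sigma\omega(M)\big(d\langle M_i\rangle-a_i(o)|M_i|dt\big)\Big|\le C(\ell^{-1}+G\delta\eta^{-1/2})\delta^2.$$

**Proof.** By (A.4), $|Z_j|\le Cp_j$. Therefore $b_j^2\le C\ell p_j$ and $d\langle M_j\rangle\le C\ell p_jdt$. We first prove

$$\Big|E\int_0^\sigma\omega(M)(b_i^2-a_i(o)|Z_i|)dt\Big|\le C\ell^{-1}\delta^2.\tag{A.7}$$

Put $\theta=\delta\ell^{-7}$ and divide $[0,\delta^2]$ into $O(\ell^{14})$ intervals of length at most $\theta^2$. By (F1), the expected number of intervals at whose start $X$ or $X'$ is within $\ell\theta$ of $\partial D$ is at most $C\ell^8$. Each contributes at most $C\ell\theta^2$, so together they contribute $O(\ell^{-5}\delta^2)$.

Consider any other interval, starting at $s<\sigma$ and stopped at $\sigma$. Freeze $p_j=p_j(M_s)$ and $h=Z_i(s)$. Outside a negligible event, $X$ and $X'$ move by less than $\ell\theta$, so $K$ is constant. The exponential martingale inequality then shows that each $M_j$ moves by at most $\ell^{-5}p_j$, except with probability $Ce^{-c\ell^3}$. By (A.4) and the bound on $\nabla v_i$, we get $|Z_i-h|\le C\ell^{-5}p_i$. Lemma 1(i) now gives

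$$\omega(M_t)(b_i^2-a_i(o)|Z_i|)=\omega(M_s)q_h(X_i(t))+O(\ell^{-3/2}).$$

Extend $y\mapsto q_h(y_i)$ evenly from $Q\cap\overline D$ to $Q$. Solve $Lw=q_h$ in $Q$ with zero boundary values. Write $e^{-W}q_h$ as the derivative of a primitive of $q_h$, plus $(e^{-W}-1)q_h$. Then (F2) and Lemma 1(ii) give

$$\|w\|_\infty\le C\ell\delta^{3/2}(|h|+\delta^4)^{3/2}+Cr^{0.4}\ell\delta^2p_i\le C\ell^{-15}\delta^2p_i.$$

By (2.1), the conditional expectation of $\int q_h(X_i)dt$ over the stopped interval is at most $2\|w\|_\infty$ in absolute value. Summing over the intervals proves (A.7).

Taking $\omega=1/p_i$ in (A.7) gives $E\int_0^\sigma b_i^2/p_i\,dt\le C\delta^2$. Put $\epsilon=r^{0.4}+G\delta\eta^{-1/2}$. By (A.3) and (A.4),

$$\Big|\frac{d\langle M_i\rangle}{dt}-b_i^2\Big|\le C\epsilon(b_i^2+\eta),\qquad\big||M_i|-|Z_i|\big|\le C\epsilon p_i.$$

Combining these bounds with (A.7) proves the lemma. ∎

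### A.3 The Lyapunov function

Put $\nu(\varrho)=\varrho^2\log^{70}(1/\varrho)$ and $\gamma(\varrho)=\varrho\nu'/\nu=2-70/\log(1/\varrho)$. For small $z\ne0$, let $\varrho$ solve

$$\varrho=\sum_i\big[|z_i|-\nu\log(1+|z_i|/\nu)\big],\qquad\nu=\nu(\varrho).\tag{A.8}$$

The right side decreases in $\varrho$. So the solution is unique, and $\varrho=|z|_1(1+O(|z|^{1/2}))$. Define $S(0)=0$ and

$$S(z)=\sum_i\big[(|z_i|+\nu)\log(1+|z_i|/\nu)-|z_i|\big]+\int_0^\varrho\gamma(t)dt.$$

Equation (A.8) says that this expression is stationary in $\varrho$. With $\kappa_i=z_i/(|z_i|+\nu)$, implicit differentiation gives $\partial_j\varrho=\kappa_j(1+O(|z|^{1/2}))$. Hence $S$ is $C^2$ off the origin, and

$$\partial_iS=\operatorname{sgn}(z_i)\log(1+|z_i|/\nu),\qquad\partial_i\partial_jS=\frac{\chi_{\{i=j\}}}{|z_i|+\nu}-\frac{\gamma\kappa_i\kappa_j}\varrho(1+O(|z|^{1/2})).\tag{A.9}$$

As $z\to0$, we have $S(z)\sim|z|_1\log(1/|z|)$. For $|z|\asymp r$, we have $|\nabla S|\le C\ell$ and $\sum_i|z_i|(\partial_iS)^2\asymp r\ell^2$. Since $|z_i|\kappa_i^2=|z_i|+O(\nu)$, we also have

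$$\sum_i|z_i|\Big(\frac1{|z_i|+\nu}-\frac{\gamma\kappa_i^2}\varrho\Big)=\sum_i|\kappa_i|-2+O(\ell^{-1}).\tag{A.10}$$

We apply $S$ to the normalized gap

$$\zeta_i^N=\frac1{a_i(X)}\int_{X_i}^{X_i'}\exp V_i^N(X^{(i,t)})\,dt=\frac{Z_i}{a_i(X)}(1+O(2^{-N/3})).$$

Its definition does not involve a box, so estimates in successive boxes can be added. Write $S_t=S(\zeta_t^N)$. Let $J_i(t)$ be the indicator of the layer

$$\{|Z_i(t)|\le|Z_t|^2\log^{71}(1/|Z_t|)\}.$$

**Lemma 3.** *Let $\delta\in[r\ell^{33},2r\ell^{33})$ and $2^N\le C\ell^4$. Put $\epsilon=\ell^{-1}+2^{-N/3}$.*

*(a) If $Q\subset D$, then*

$$ES_\tau-S_0\ge E\int_0^\tau\Big(\frac{d-2}2-\frac12\sum_iJ_i-C\epsilon\Big)dt.$$

*(b) If $d\le2$, then for any position of $Q$ there are a stopping time $\sigma\le\tau$ and a random variable $R$ with $|R|\le S_0/4$ and $S_\tau\le S_0+R$, such that*

$$ER\le C\epsilon\delta^2-\delta^2P(\sigma<\tau),\qquad cr\ell^2E\sigma-Cr\ell\delta^2\le ER^2\le Cr\ell^2\delta^2.$$

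**Proof.** Put $m_i=c_iM_i$, where $c_i=e^{V_i^N(o)}/a_i(o)$. By Lemma 1(iii), for $y\in Q$ and $|t-o_i|<\delta$,

$$V_i^N(y^{(i,t)})=V_i^N(o)+\beta_i(t)+O(\ell^4\delta).$$

Hence $\zeta^N=m+O(\ell^4r\delta)$ up to time $\tau$. While $|m|\asymp r$, replacing $\zeta^N$ by $m$ changes $S$ by at most $C\ell^5r\delta\le C\ell^{-28}\delta^2$.

Let $\sigma$ be the minimum of $\tau$ and the first time that $|m|_1\le|m(0)|_1/2$. If $Q\subset D$, then $\sigma=\tau$. Since $\partial_iS$ has the sign of $m_i$, Itô's formula and (A.2) give $S(m(\sigma))\le S(m(0))+I$, where

$$I=\sum_i\int_0^\sigma c_i\partial_iS\,d\widehat M_i+\frac12\sum_{i,j}\int_0^\sigma\partial_i\partial_jS\,d\langle m_i,m_j\rangle.$$

Equality holds if $Q\subset D$.

For $i\ne j$, (A.3) gives $|d\langle m_i,m_j\rangle|\le C\ell r^{1/2}\delta\,dt$, while $|\partial_i\partial_jS|\le C/r$. These terms and the remainder in (A.9) contribute $O(r^{1/3}\delta^2)$.

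For the diagonal terms we use Lemma 2 with $\eta=r^2\ell^{70}\asymp\nu$. Then $G\delta\eta^{-1/2}\le C\ell^{-3/2}$. The two weights

$$\frac1{|m_i|+\nu}-\frac{\gamma\kappa_i^2}\varrho\qquad\text{and}\qquad\frac{(\partial_iS)^2}{r\ell^2}$$

satisfy its hypotheses. Indeed, the displacements allowed there change $\log\varrho$, $\log\nu$, $\kappa_i$ and $\partial_iS$ by $O(\ell^{-5})$.

Note that $c_i^2a_i(o)|M_i|=e^{V_i^N(o)}|m_i|$. The first weight and (A.10) give

$$EI=\frac12E\int_0^\sigma\Big(\sum_i|\kappa_i(m)|-2\Big)dt+O(\epsilon\delta^2).\tag{A.11}$$

When $Q\subset D$ and $J_i=0$, we have $|\kappa_i(m)|\ge1-C/\ell$. This proves (a).

The finite variation part of $I$ is $O(\ell\delta^2)$. So the second weight gives

$$cr\ell^2E\sigma-Cr\ell\delta^2\le EI^2\le Cr\ell^2\delta^2.$$

Let $R$ be the truncation to $[-S_0/4,S_0/4]$ of

$$I+C\ell^5r\delta-\delta^2\chi_{\{\sigma<\tau\}}.$$

The bracket of $I$ is at most $C\ell^3r\delta^2$, so truncation changes the first two moments by $O(r^{10})$. For $d\le2$ the integrand in (A.11) is nonpositive, and the moment bounds follow.

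By (A.5), $S_\tau\le\frac54S_0$ always, and $S_\tau\le\frac34S_0$ on $\{\sigma<\tau\}$. Together with the Itô inequality on $\{\sigma=\tau\}$, this gives $S_\tau\le S_0+R$. ∎

### A.4 Proof of Theorem 1(a)

For small $s>0$, write $l=\log(1/s)$ and define

$$F_N(s)=s\,(1-l^{-1/2}+2^{-N/4}+2^Nl^{-5}),\qquad F=\min_{N\ge N_0}F_N(S(\zeta^N)).$$

Here $N_0$ is a large constant, and $F=0$ when $Z=0$. Each $F_N$ is increasing.

Let $S^*$ be the value of $S$ at $(Z_i/a_i(X))_i$. Then $S(\zeta^N)=S^*(1+O(2^{-N/3}))$, and so

$$F_N(S(\zeta^N))-S^*\big(1-\log^{-1/2}(1/S^*)\big)\asymp S^*(2^{-N/4}+2^N\ell^{-5}).$$

Thus $F\asymp r\ell$, and the minimum is attained at some $N$ with $2^N\asymp\ell^4$.

Apply Lemma 3(b) with the $N$ that is minimizing at time $0$. Then $\epsilon\le C/\ell$. On $[\frac34S_0,\frac54S_0]$, we have $\frac12\le F_N'\le2$ and $F_N''\le-c/(r\ell^{5/2})$. Put $R'=F_N(S_0+R)-F_N(S_0)$. Then $F(\tau)\le F(0)+R'$ and $E(R')^2\le Cr\ell^2\delta^2$. Moreover,

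$$ER'\le C\ell^{-1}\delta^2-\tfrac12\delta^2P(\sigma<\tau)-c\ell^{-1/2}E\sigma\le0,$$

because $E\sigma+\delta^2P(\sigma<\tau)\ge E\tau\ge c\delta^2$.

It remains to smooth at the origin. Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define $\Phi_n(0)=0$ and

$$\Phi_n'(s)=\varphi(n^{-1}\log\log(1/s)).$$

Then $\Phi_n$ is nondecreasing, vanishes near $0$, and satisfies $\Phi_n(s)\to s$. Also $0\le\Phi_n''(s)\le C/(ns\log(1/s))$. Taylor's formula gives

$$E\Phi_n(F(\tau))\le\Phi_n(F(0))+C\delta^2/n\le\Phi_n(F(0))+CE\tau/n.\tag{A.12}$$

Now start both solutions at $x$, and fix $t$ and a small $r_0$. Choose $r_n>0$ such that $\Phi_n(F)=0$ whenever $|Z|\le r_n$. If $|Z|<r_n$, wait until $|Z|=r_n$ or until time $t$. Otherwise take a step of length $\tau$ as above. Stop as soon as a step or a wait ends with time at least $t$ or with $|Z|\ge r_0$.

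Each step has conditional mean length at least $cr_n^2$, so the number of steps has finite mean. Also $|Z|$ at most doubles during a step. Summing (A.12), we obtain

$$\Phi_n(cr_0)\,P\Big(\sup_{s\le t}|Z_s|>2r_0\Big)\le C(t+1)/n.$$

Let $n\to\infty$ and then $r_0\to0$. ∎

### A.5 Time spent in the layer

From here on, $d\ge3$. To use Lemma 3(a), we must show that $J_i$ vanishes most of the time.

Let $\psi_r$ be the even function with $\psi_r(0)=0$ and

$$\psi_r'(y)=\ell^{1/2}\Big(1-\frac1\lambda-\frac{20\lambda}\ell\Big)_+,\qquad\lambda=\log(e^2+y/r^2),\quad y>0.$$

The following properties are read off from the formula:

- $|\psi_r'|\le\ell^{1/2}$, and $\psi_r$ is constant for $|y|\ge r^{1.95}$;
- $\psi_r+|r\partial_r\psi_r|\le r^{1.9}$;
- $\psi_r(y)\ge\frac14\ell^{1/2}|y|$ for $|y|\le r^{1.98}$;
- $\psi_r''\ge-20\ell^{-1/2}/(|y|+r^2)$ as a measure;
- $|y|\psi_r''\ge c\ell^{1/2}/\lambda^2$ for $r^2\le|y|\le r^2\ell^{73}$.

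Put $H_i(z)=\psi_{|z|}(z_i)$.

**Lemma 4.** *Suppose that $\operatorname{dist}(X_0,\partial D)\ge1/8$. There are a box $Q$ as in A.2 and a stopping time $\sigma\le\tau_0$, with $E\sigma\ge c\delta^2$, such that*

$$EH_i(Z_\sigma)-H_i(Z_0)\ge E\int_0^\sigma\big(J_i-C\ell^{-1/2}-C\ell^7\chi_{\{Q\text{ bad}\}}\big)dt.$$

**Proof.** Put $\eta=|Z_i(0)|$ and $\rho=\eta/r^2$. Choose $\delta$ within a factor two of

$$r\ell^{0.12}\ \text{ if }\rho\le\ell^{0.1},\qquad r\rho^{1/4}\ \text{ if }\ell^{0.1}<\rho\le r^{-0.1},\qquad 32r\ \text{ if }\rho>r^{-0.1}.$$

Up to time $\tau_0$, $|Z|$ changes by $O(r^{5/4})$. So we may replace $H_i(Z)$ by $\psi_r(Z_i)$ at a cost $O(r^{2.1})$. By (A.4),

$$|\psi_r(Z_i)-\psi_r(M_i)|\le C\ell^{1/2}Gr\delta.\tag{A.13}$$

We distinguish four cases.

*Case 1: $\rho>r^{-0.1}$.* Let $\sigma$ be the minimum of $\tau$ and the first time that $M_i$ has moved by $\eta/2$. By (A.6), $P(\sigma<\tau)\le C\ell\delta^2/\eta=o(1)$. Up to time $\sigma$, $\psi_r(Z_i)$ is constant and $J_i=0$. The claim follows.

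*Case 2: $\rho\le\ell^{10}$ and $Q$ is bad.* Take $\sigma=\tau$. Here $\delta^2\le Cr^2\ell^5$, so (A.6) gives $d\langle M_i\rangle\le C\ell^7(|M_i|+r^2)dt$. The claim follows from the Itô–Tanaka formula, the lower bound on $\psi_r''$, and (A.13).

*Case 3: $\ell^{0.1}<\rho\le r^{-0.1}$, and either $Q$ is good or $\rho>\ell^{10}$.* Then $G\le C\rho^{0.1}$, so $G\delta\eta^{-1/2}\le C\rho^{-0.15}$. Take $\sigma$ as in Case 1. Up to that time, $|M_i|\asymp|Z_i|\asymp\eta$.

Lemma 2 with $\omega=1/\eta$ first gives $E\langle M_i\rangle_\sigma\le C\eta\delta^2$. Hence $P(\sigma<\tau)\le C\delta^2/\eta=o(1)$, and $E\sigma\ge c\delta^2$. The same lemma then gives $E\langle M_i\rangle_\sigma\asymp\eta\delta^2$. The error (A.13) is at most $C\ell^{1/2}\rho^{-0.15}\delta^2$.

If $\rho\le\ell^{72}$, the expected increase of $\psi_r(Z_i)$ is therefore at least

$$\ell^{1/2}\big(c\log^{-2}\rho-C\rho^{-0.15}\big)\delta^2\ge2\delta^2.$$

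If $\rho>\ell^{72}$, it is at least $-C\ell^{-1/2}\delta^2$, and $J_i=0$ up to time $\sigma$. The claim holds in both situations.

*Case 4: $\rho\le\ell^{0.1}$ and $Q$ is good.* Here the mixed part of the sheet pushes $Z_i$ away from zero. Let $z$ be $Z_0$ with its $i$th coordinate set to zero, so that $|z|\ge r/2$. Put $\Xi(y)=v_i(y+z)-v_i(y)$ on $\frac34\overline Q$.

By (A.6), $|Z_i|\le r^{1.99}$ up to time $\tau_0$, outside a negligible event. Then (A.4) gives

$$M_i=Z_i+\Xi(X)+O(r^{2.2}).$$

Let $\widetilde\Xi$ be the $L$-harmonic function in $\frac34Q$ with the boundary values of $\Xi$. Both $M_i$ and $\widetilde\Xi(X)$ are martingales up to time $\tau_0$. Hence, with an error $O(r^{2.2})$ in $L^1$,

$$(\Xi-\widetilde\Xi)(X_\tau)=E[Z_i(\tau_0)\mid\mathcal F_\tau]-Z_i(\tau).$$

By the lower bound in (F1), for every test function $\phi$ in the definition of $\mathcal N$,

$$E|Z_i(\tau_0)|+E|Z_i(\tau)|+Cr^{2.2}\ge c\delta^{-d}\int_{\frac12Q}|\Xi-\widetilde\Xi|\ge c\delta^2\Big|\int(\Xi-\widetilde\Xi)\Delta\phi_Q\Big|.\tag{A.14}$$

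Dirichlet's principle gives $\|\nabla\widetilde\Xi\|_{L^2}\le CG\delta^{1+d/2}$. Therefore

$$\int\widetilde\Xi\,\Delta\phi_Q=-\int(1-e^{-W})\nabla\widetilde\Xi\cdot\nabla\phi_Q=O(Gr^{0.4}).$$

Next, test (A.1) against $\phi_Q(\cdot-z)-\phi_Q$. Using $f_i=g_i+O(G\delta r^{0.4})$ and Taylor's formula in $z$, we get

$$\int\Xi\,\Delta\phi_Q=\int g_i\,\partial_i\partial_z\phi_Q+O(Gr^2\delta^{-2}+Gr^{0.4}).$$

We may replace $g_i$ by $W$ in this integral, since $z\perp e_i$. As $Q$ is good, some $\phi$ makes the right side of (A.14) at least

$$cr\delta\mathcal N-CGr^2\ge cr^2\ell^{0.11}.$$

So one of $\sigma=\tau$ and $\sigma=\tau_0$ satisfies $E|Z_i(\sigma)|\ge cr^2\ell^{0.11}$. This choice is determined at time $0$. For it,

$$E\psi_r(Z_i(\sigma))-\psi_r(Z_i(0))\ge cr^2\ell^{0.61}-r^2\ell^{0.6}.$$

This exceeds $2E\sigma$, since $E\sigma\le Cr^2\ell^{0.24}$. ∎

### A.6 Proof of Theorem 1(b)

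Fix $N$ large, then take $r_0$ small and put $n=\lfloor\log(1/r_0)\rfloor$. Define

$$\Psi=S(\zeta^N)+\sum_iH_i(Z)\asymp|Z|\log(1/|Z|).$$

Let $0<r_*<r_0$. Let $T$ be a bounded stopping time up to which $r_*\le|Z|\le r_0$ and $\operatorname{dist}(X,\partial D)\ge1/8$. We claim that

$$\tfrac14ET\le E\Psi_T-\Psi_0+CE|Z_T|^{6/5}+CE\int_0^T\Gamma_n(X_t)dt.\tag{A.15}$$

To see this, iterate Lemma 3(a) until the first step that ends at or after $T$. Do the same, separately for each $i$, with Lemma 4. Each sequence has a finite mean number of steps. During a step in a bad box, $\ell^7\le\Gamma_n(X)$.

The last step of each sequence has $r\asymp|Z_T|$ and lasts at most $\ell^2\delta^2$. It changes $S$ and $H_i$ by at most $C\ell r^{5/4}$. Cutting it at $T$ thus costs at most $C|Z_T|^{6/5}$. When the $d+1$ inequalities are added, the terms $J_i$ have positive total coefficient. Since $(d-2)/2\ge1/2$, (A.15) follows.

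Suppose now that $X=\mathcal S(B)$ is a strong solution on $[0,t_0]$, where $\mathcal S$ is an adapted measurable map. We may assume $t_0\le1$. Define

$$T_0=\tfrac{t_0}2\wedge\inf\{t:\operatorname{dist}(X_t,\partial D)\ge\tfrac14\},\qquad T_1=\tfrac{t_0}2\wedge\inf\{t\ge T_0:\operatorname{dist}(X_t,\partial D)\le\tfrac18\}.$$

By (F1), $E(T_1-T_0)>0$.

Let $\widetilde B$ be an independent Brownian motion. For a predictable $\{0,1\}$-valued process $\alpha$, put

$$dB'=(1-\alpha)dB+\alpha\,d\widetilde B,\qquad X'=\mathcal S(B').$$

Then $B'$ is a Brownian motion in the joint filtration, and $X'$ is a solution driven by it. Since $\mathcal S$ is adapted, we can define $\alpha$ successively between switching times.

Take $\alpha=0$ before $T_0$ and after $T_2=T_1\wedge\inf\{t:|Z_t|=r_0\}$. Between these times, alternate two kinds of period, starting with the first:

- an *independent period*, with $\alpha=1$, lasting until $|Z|=Ar_*$;
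- a *common period*, with $\alpha=0$, lasting until $|Z|=r_*$.

Here $A$ is a large constant and $r_*$ is much smaller than $r_0/A$. We choose $A$ so that each completed independent period increases $\Psi$ by at least $r_*\log(1/r_*)$. Let $\mathcal K$ be the number of these completed periods.

Inequality (A.15) applies to each common period. To finish its last steps, use the pair obtained by keeping $\alpha=0$ after that period ends. This pair agrees with ours until then, and $\mathcal S$ is defined up to $t_0$, while $T_2\le t_0/2$.

Add the increments of $\Psi$ over all periods, first over finitely many and then by a limit. Each error $Cr_*^{6/5}$ is absorbed by the gain in the preceding independent period. Also $\Psi_{T_0}=0$ and $\Psi_{T_2}\le Cr_0\log(1/r_0)$. By (F1), $E\int_0^{t_0}\Gamma_n(X_t)dt\le C\|\Gamma_n\|_{L^d}$. We obtain

$$\tfrac14E\int_{T_0}^{T_2}(1-\alpha)dt+\tfrac12r_*\log(1/r_*)\,E\mathcal K\le Cr_0\log(1/r_0)+C\|\Gamma_n\|_{L^d}=:\epsilon(r_0).\tag{A.16}$$

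During an independent period, the two solutions evolve conditionally independently. By the density bound in (F1), after a time $Cr_*^2$ they are more than $Ar_*$ apart with conditional probability at least $1/2$. Each such period therefore has conditional mean length at most $Cr_*^2$. By (A.16),

$$E\int_0^{t_0}\alpha\,dt\le Cr_*^2(E\mathcal K+1)\to0\qquad\text{as }r_*\to0.$$

So $B'-B\to0$ uniformly on $[0,t_0]$, in probability. Both processes have Wiener law, and Lusin's theorem gives $\mathcal S(B')-\mathcal S(B)\to0$ in the same sense. Hence $P(T_2<T_1)\to0$, and (A.16) yields

$$E(T_1-T_0)\le4\epsilon(r_0).$$

By Lemma 1(iv), $\epsilon(r_0)\to0$ as $r_0\to0$. This contradicts $E(T_1-T_0)>0$. ∎
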